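# The exact convergence region of inertial dynamics driven by sums of potential and nonpotential operators with implicit Newton-like damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a real Hilbert space, we study the dynamic
$$\ddot x+\gamma\dot x+\partial f(x+\beta_f\dot x)+B(x+\beta_b\dot x)\ni0,\qquad \gamma>0,\ \beta_f>0,\ \beta_b\ge0 .$$
Here $f$ is proper, convex and lower semicontinuous, $B$ is Lipschitz continuous and $\lambda$-cocoercive ($\lambda=0$ means monotone), and $\partial f+B$ has a zero. Adly, Attouch and Vo proved weak convergence of the trajectories for smooth $f$, for $\lambda>0$, and for $\beta_f$ in a bounded interval. We show that all trajectories converge weakly, for all such $f$ and $B$, if and only if $\lambda\gamma^2+\gamma\beta_b\ge1$, with strict inequality when $\lambda=0$. The counterexamples are planar. Thus $\beta_f$ is unrestricted, and cocoercivity is unnecessary when $\gamma\beta_b>1$. The velocity and the residual are $o(t^{-1/2})$ when the inequality is strict, and $o(t^{-1/4})$ when it is an equality and $\lambda>0$. Both rates are optimal in infinite dimension. For smooth $f$, the same condition characterizes convergence of the dynamic with explicit Newton-like damping. When $\nabla f$ is Lipschitz continuous, it also ensures convergence of the associated proximal-gradient algorithm, under an explicit bound on the step size.

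## 1 Introduction

Polyak's heavy ball method [15] adds inertia to gradient descent. Its oscillations can be reduced by a damping term involving the Hessian, either explicitly [5] or implicitly, by evaluating the gradient at an extrapolated point [4]. In games and in Lagrangian problems, the driving force also has a nonpotential part. Inertia can then destroy convergence, and one needs to know how much damping restores it.

For a convex potential $f$ and a $\lambda$-cocoercive operator $B$, Adly, Attouch and Vo [3] introduced the dynamic
$$\ddot x(t)+\gamma\dot x(t)+\nabla f\big(x(t)+\beta_f\dot x(t)\big)+B\big(x(t)+\beta_b\dot x(t)\big)=0 .$$
Their main result [3, Theorem 4.1] gives weak convergence to a zero of $\nabla f+B$, provided that a zero exists, $\nabla f$ is Lipschitz continuous on bounded sets, and
$$\gamma\beta_f>1,\qquad \lambda>\frac{(\beta_b-\beta_f)^2}{4(\gamma\beta_f-1)}. \tag{1.1}$$

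We replace (1.1) by the condition
$$\lambda\gamma^2+\gamma\beta_b\ge1,\quad\text{with strict inequality if }\lambda=0. \tag{C}$$
It is sufficient for every $\beta_f>0$, every proper lower semicontinuous convex $f$, and every Lipschitz continuous $\lambda$-cocoercive $B$, $\lambda\ge0$, such that $\partial f+B$ has a zero (Theorem 4.1). It is also necessary for convergence over this class (Theorem 4.2). We obtain pointwise rates as well, and they are optimal in infinite dimension.

Monotonicity of $\nabla f$ alone cannot give this result. If $\nabla f$ is replaced by a general monotone operator, periodic orbits appear as soon as $(\beta_b-\beta_f)^2>4\lambda(\gamma\beta_f-1)$; see Remark 4.1. Our proof uses convexity through Fenchel–Young gaps between different instants of the same trajectory, averaged over the past on two time scales.

Section 2 states the assumptions and discusses earlier work. Section 3 recalls the well-posedness of the Cauchy problem. Section 4 contains the main result, its sharpness, and the case of explicit damping. Section 5 extends the convergence theorem of [3] for the proximal-gradient algorithm.

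## 2 Problem statement and related works

### 2.1 General presentation

Let $\mathcal H$ be a real Hilbert space. We approach the set
$$S:=\{p\in\mathcal H:\ 0\in\partial f(p)+B(p)\}$$
by the trajectories of
$$\ddot x(t)+\gamma\dot x(t)+\partial f\big(x(t)+\beta_f\dot x(t)\big)+B\big(x(t)+\beta_b\dot x(t)\big)\ni0. \tag{iDINAM}$$
The following assumptions are in force throughout.

- **(A1)** $f:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.
- **(A2)** $B:\mathcal H\to\mathcal H$ is $L_B$-Lipschitz continuous, and for some $\lambda\ge0$ we have $\langle Ba-Ba',a-a'\rangle\ge\lambda\|Ba-Ba'\|^2$ for all $a,a'\in\mathcal H$.
- **(A3)** $\gamma>0$, $\beta_f>0$ and $\beta_b\ge0$.

Lipschitz continuity is automatic when $\lambda>0$. The case $\lambda=0$ includes all bounded skew operators. We call $f$ *smooth* if it is of class $\mathcal C^1$ and $\nabla f$ is Lipschitz continuous on bounded sets. In proofs we write $\beta=\beta_f$, and $C$ denotes a constant, independent of time, that may change from line to line.

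Set
$$\kappa:=\lambda\gamma^2+\gamma\beta_b-1,\qquad \theta_0:=\beta_b+2\lambda\gamma .$$
Condition (C) says that $\kappa\ge0$ and $\kappa+\lambda>0$. For every real $\tau$,
$$(\tau-\beta_b)^2-4\lambda(\gamma\tau-1)=(\tau-\theta_0)^2-4\lambda\kappa. \tag{2.1}$$
Hence (1.1) holds exactly when $\lambda>0$, $\kappa>0$ and $|\beta_f-\theta_0|<2\sqrt{\lambda\kappa}$. It excludes both small and large values of $\beta_f$.

### 2.2 Related works

#### 2.2.1 Potential case

When $B=0$, explicit Hessian-driven damping was studied by Alvarez, Attouch, Bolte and Redont [5], and the implicit form by Alecsa, László and Pinţa [4]. Attouch, Boţ and Nguyen [6] exploit the fact that $x$ is a time average of the extrapolated point. We use that observation too.

#### 2.2.2 Nonpotential case

For $\beta_f=\beta_b=0$ and smooth $f$, Attouch and Maingé [7] proved convergence when $\lambda\gamma^2>1$. They also showed, using rotations, that this threshold cannot be lowered. The completed square in Lemma 4.1 and the use of planar counterexamples come from their paper. The closest works are [3] and its counterpart [2] for explicit damping.

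Other work treats nonautonomous systems, driven by a single monotone or comonotone operator [10, 17] or by a forward-backward operator [9, 18]. These are different dynamics, and they can be faster; our optimality statements concern (iDINAM) only. We know of no earlier enlargement of the region (1.1).

#### 2.2.3 Multipliers for monotone nonlinearities

The idea of testing a monotone nonlinearity against filtered signals is due to O'Shea [14] and Zames and Falb [19]. See [12] for its use in optimization, and [16] for its connection with convexity and dissipativity. Lemmas 4.2 and 4.3 are time-domain inequalities of this type, and we prove them directly. The derivative of the dual Bregman distance used in Section 4.4 appears in [1].

## 3 Well-posedness of the Cauchy problem for (iDINAM)

A *solution* is a function $x:[0,+\infty[\to\mathcal H$ such that $x$ and $\dot x$ are locally absolutely continuous, $\ddot x$ is locally square integrable, and (iDINAM) holds almost everywhere. Write
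$$y=x+\beta_f\dot x,\qquad z=x+\beta_b\dot x,\qquad \eta=B(z),\qquad \xi=-\ddot x-\gamma\dot x-\eta ,$$
so that $\xi\in\partial f(y)$ almost everywhere.

As in [3, Section 3.2], the pair $Z=(x,y)$ solves $\dot Z+\beta\,\partial\mathcal G(Z)+\mathcal D(Z)\ni0$, where $\mathcal G(x,y)=f(y)$ and
$$\mathcal D(x,y)=\Big(\frac{x-y}{\beta},\ \beta B\Big(x+\frac{\beta_b}{\beta}(y-x)\Big)+\frac{1-\gamma\beta}{\beta}(x-y)\Big).$$
The map $\mathcal D$ is Lipschitz continuous, with constant $L_{\mathcal D}$, say. By the theory of Lipschitz perturbations of subdifferential flows [11, Theorem 3.6 and Proposition 3.12], there is a unique solution for all initial data with $y(0)\in\operatorname{dom}f$. The chain rule [11, Lemme 3.3] shows that $f(y)$ is locally absolutely continuous and that
$$\frac{d}{dt}f(y)=\langle\xi,\dot y\rangle\quad\text{a.e.} \tag{3.1}$$

Compare $Z$ with $Z(\cdot+\epsilon)$, use the monotonicity of $\partial\mathcal G$ and Gronwall's lemma, and let $\epsilon\to0$. This gives $\|\dot Z(t)\|\le e^{L_{\mathcal D}(t-s)}\|\dot Z(s)\|$ at all points of differentiability $s\le t$. Averaging the square of this inequality over $s$, we obtain
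$$\|\ddot x(t)\|^2\le C\int_{t-1}^t\big(\|\dot x\|^2+\|\ddot x\|^2\big)\,ds\quad\text{for a.e. }t\ge1. \tag{3.2}$$

For the asymptotic analysis, we move the origin of time to a point where $Z$ is differentiable and the inclusion holds. Then $\xi(0)\in\partial f(y(0))$, and $\ddot x$, $\xi$ and $f^*(\xi)=\langle\xi,y\rangle-f(y)$ are locally essentially bounded.

## 4 Asymptotic convergence properties of (iDINAM)

### 4.1 Preliminary results

For $\theta>1/\gamma$, introduce the positive definite quadratic form
$$Q(a,a')=\frac1{2\theta}\|a+\theta a'\|^2+\frac{\gamma\theta-1}{2\theta}\|a\|^2=\frac\gamma2\|a\|^2+\langle a,a'\rangle+\frac\theta2\|a'\|^2 .$$
In this section we take $\theta=\theta_0$. Under (C), $\gamma\theta-1=\kappa+\lambda\gamma^2>0$.

**Lemma 4.1.** *Suppose that $w,\dot w$ are locally absolutely continuous and $\ddot w+\gamma\dot w+P+R=\chi$. Then, almost everywhere,*
$$\frac{d}{dt}Q(w,\dot w)+\kappa\|\dot w\|^2+\lambda\|R+\gamma\dot w\|^2+\langle P,w+\theta\dot w\rangle+\Big[\langle R,w+\beta_b\dot w\rangle-\lambda\|R\|^2\Big]=\langle\chi,w+\theta\dot w\rangle .$$

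*Proof.* We have $\frac d{dt}Q(w,\dot w)=\langle\ddot w+\gamma\dot w,w+\theta\dot w\rangle-(\gamma\theta-1)\|\dot w\|^2$. Substitute the equation, and use $\theta-\beta_b=2\lambda\gamma$ and $\gamma\theta-1=\kappa+\lambda\gamma^2$. ∎

For $\tau>0$, define the averaging operator
$$K_\tau a(t)=e^{-t/\tau}a(0)+\frac1\tau\int_0^te^{-(t-s)/\tau}a(s)\,ds .$$
It is the mean of $a$ with respect to a probability measure $\pi_t^\tau$ on $[0,t]$. It solves $(1+\tau\frac d{dt})K_\tau a=a$ with initial value $a(0)$, and it preserves $L^r(0,+\infty)$ for $1\le r\le\infty$.

A bar will denote $K_\theta$. Along a solution, set
$$\hat y=K_\beta y,\qquad \phi=K_\beta[f(y)],\qquad \psi=K_\theta[f^*(\xi)],$$
and
$$g=\phi+\psi-\langle\hat y,\bar\xi\rangle,\qquad g_1=f(y)+\psi-\langle y,\bar\xi\rangle,\qquad g_2=\phi+f^*(\xi)-\langle\hat y,\xi\rangle .$$

**Lemma 4.2.** *The functions $g,g_1,g_2$ are nonnegative. There are $\alpha_1,\alpha_2>0$ such that, almost everywhere,*
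$$\beta\theta\langle\dot{\bar\xi},\dot{\hat y}\rangle=g_1+g_2-g,\qquad \dot g_1=\langle\xi-\bar\xi,\dot y\rangle-\frac{g_1}\theta, \tag{4.1}$$
$$\langle\dot{\bar\xi},\dot{\hat y}\rangle\ge\alpha_1\dot g+\alpha_2(g+g_1+g_2). \tag{4.2}$$

*Proof.* The number $g(t)$ is the mean of the Fenchel–Young gap $f(y(r))+f^*(\xi(s))-\langle y(r),\xi(s)\rangle\ge0$ with respect to $d\pi_t^\beta(r)\,d\pi_t^\theta(s)$. For $g_1$ we fix $r=t$ instead, and for $g_2$ we fix $s=t$. So all three are nonnegative.

Since $f(y)+f^*(\xi)=\langle y,\xi\rangle$, we have $g_1+g_2-g=\langle\xi-\bar\xi,y-\hat y\rangle$. This is the first identity in (4.1). The second follows by differentiation, using (3.1). Similarly,
$$\dot g=\frac{g_1-g}\beta+\frac{g_2-g}\theta .$$
Fix $\tau_0$ with $\frac{\beta\theta}{\beta+\theta}<\tau_0<\min\{\beta,\theta\}$. Then
$$\beta\theta\langle\dot{\bar\xi},\dot{\hat y}\rangle=\tau_0\dot g+\Big(1-\frac{\tau_0}\beta\Big)g_1+\Big(1-\frac{\tau_0}\theta\Big)g_2+\Big(\frac{\tau_0}\beta+\frac{\tau_0}\theta-1\Big)g. \tag{4.3}$$
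All the coefficients are positive, which proves (4.2). ∎

**Lemma 4.3.** *Set $\zeta=z-\lambda\eta$, $c=K_\theta\langle\eta,\zeta\rangle-\langle\bar\eta,\bar\zeta\rangle$ and $m=\|\dot x\|+K_\theta\|\dot x\|$. Then $c\ge0$, and*
$$\langle\dot{\bar\eta},\dot{\bar z}\rangle-\lambda\|\dot{\bar\eta}\|^2=\frac{\dot c}\theta+\frac c{\theta^2},\qquad \|\dot{\bar\eta}\|\le Cm. \tag{4.4}$$

*Proof.* By (A2),
$$2c(t)=\iint\langle\eta(r)-\eta(s),\zeta(r)-\zeta(s)\rangle\,d\pi^\theta_t(r)\,d\pi^\theta_t(s)\ge0 .$$
Differentiating the definition of $c$ gives $\theta\dot c+c=\langle\eta-\bar\eta,\zeta-\bar\zeta\rangle=\theta^2\langle\dot{\bar\eta},\dot{\bar\zeta}\rangle$, which is the identity in (4.4).

Next, $\|z(t)-z(s)\|\le\int_s^t\|\dot x\|+\beta_b\|\dot x(t)\|+\beta_b\|\dot x(s)\|$. We average in $s$ and use $\pi_t^\theta([0,r])=e^{-(t-r)/\theta}$. This yields
$$\theta\|\dot{\bar\eta}\|=\|\eta-\bar\eta\|\le L_B\big((\theta+\beta_b)K_\theta\|\dot x\|+\beta_b\|\dot x\|\big).\qquad∎$$

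We shall also use Opial's lemma [13], for functions and for sequences. If $S\neq\emptyset$, if $\lim\|x(t)-p\|$ exists for each $p\in S$, and if all weak sequential cluster points of $x$ lie in $S$, then $x$ converges weakly to a point of $S$.

### 4.2 Main result

**Theorem 4.1.** *Assume (A1)–(A3), $S\ne\emptyset$ and (C). Put $\sigma=1/2$ if $\kappa>0$, and $\sigma=1/4$ if $\kappa=0$. Every solution of (iDINAM) has the following properties, where $p\in S$ and limits involving $\ddot x$, $\xi$ or $\partial f$ are taken outside a null set of times.*

(i) *(convergence) $x(t)$ converges weakly to a point of $S$ as $t\to+\infty$.*

(ii) *(rates)*
$$\|\dot x(t)\|+\|\ddot x(t)\|+\operatorname{dist}\big(0,(\partial f+B)(y(t))\big)=o(t^{-\sigma}).$$
*If $f$ is smooth, then also $\|\nabla f(x(t))+B(x(t))\|=o(t^{-\sigma})$.*

(iii) *(integral estimates) $\dot x\in L^{1/\sigma}(0,+\infty;\mathcal H)$ and $\ddot x\in L^2(0,+\infty;\mathcal H)$. Hence $\frac d{dt}B(z)\in L^2$ when $\kappa>0$, and $\frac d{dt}\nabla f(y)\in L^2$ when moreover $f$ is smooth.*

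(iv) *(cocoercive case) If $\lambda>0$, then $B(x(t))\to B(p)$ and $\xi(t)\to-B(p)$ strongly, and $\nabla f(x(t))\to\nabla f(p)$ when $f$ is smooth. If also $\kappa>0$, then $B(z)-B(p)$ and $\xi+B(p)$ belong to $L^2$.*

Since (1.1) implies $\lambda>0$ and $\kappa>0$, this contains all the conclusions of [3, Theorem 4.1].

*Proof.* **Lyapunov analysis of the averaged velocity.** Let
$$u=K_\theta\dot x,\qquad v_0=\dot x(0),\qquad r_0=\gamma v_0+\xi(0)+\eta(0).$$
Then $u+\theta\dot u=\dot x$, and $\|u\|+\|\dot u\|\le Cm$. Moreover,
$$\dot{\hat y}=\dot x-e^{-t/\beta}v_0,\qquad \dot{\bar z}=u+\beta_b\dot u-e^{-t/\theta}v_0,\qquad \dot u+\gamma u+\bar\xi+\bar\eta=e^{-t/\theta}r_0. \tag{4.5}$$
Indeed, in each identity the two sides agree at $t=0$. They also have the same image under $1+\beta\frac d{dt}$ for the first identity, and under $1+\theta\frac d{dt}$ for the other two.

Differentiate the last identity, and apply Lemma 4.1 with $w=u$, $P=\dot{\bar\xi}$ and $R=\dot{\bar\eta}$. By (4.2), (4.4) and (4.5), the nonnegative functions
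$$W=Q(u,\dot u)+\alpha_1g+\frac c\theta,\qquad D=\lambda\|\dot{\bar\eta}+\gamma\dot u\|^2+\alpha_2(g+g_1+g_2)+\frac c{\theta^2}$$
satisfy $\dot W+D\le-\varepsilon$, where
$$\varepsilon(t)=e^{-t/\beta}\langle\dot{\bar\xi},v_0\rangle+e^{-t/\theta}\langle\dot{\bar\eta},v_0\rangle+\theta^{-1}e^{-t/\theta}\langle r_0,\dot x\rangle .$$

Fix $T>0$ and put $M=\max_{[0,T]}\sqrt W$. Since $W\ge\|\dot x\|^2/(2\theta)$, we have $m\le CM$ on $[0,T]$, with $C$ independent of $T$. By (4.4) and (4.5), on this interval,
$$\|\dot{\bar\eta}\|\le CM,\qquad \|\bar\eta(t)\|+\|\bar\xi(t)\|\le C(1+t)(1+M).$$
Set $\nu=\frac12\min\{1/\beta,1/\theta\}$. Integrating the first term of $\varepsilon$ by parts, we get
$$\Big|\int_s^t\varepsilon\Big|\le C(1+M)e^{-\nu s}\qquad(0\le s\le t\le T).$$
In particular, $M^2\le W(0)+C(1+M)$. Thus $W$, $\dot x$ and $m$ are bounded on $[0,+\infty[$, and
$$W(t)+\int_s^tD\le W(s)+Ce^{-\nu s}\qquad(0\le s\le t). \tag{4.6}$$
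It follows that
$$g,\ g_1,\ g_2,\ c,\ \lambda\|\dot{\bar\eta}+\gamma\dot u\|^2\in L^1(0,+\infty). \tag{4.7}$$

**Control of the acceleration.** The definition of $\xi$ and (4.5) give
$$\xi-\bar\xi=-\ddot x+\rho,\qquad \rho:=(1-\gamma\theta)\dot u-\theta\dot{\bar\eta}-e^{-t/\theta}r_0 .$$
Also, $\dot y=\dot{\hat y}+\beta\ddot x+e^{-t/\beta}v_0$. By (4.1),
$$\dot g_1\le\frac{g_1+g_2}\beta+\langle\rho-\ddot x,\ \beta\ddot x+e^{-t/\beta}v_0\rangle .$$
Young's inequality yields
$$\dot g_1+\frac\beta2\|\ddot x\|^2\le C\big(g_1+g_2+\|\dot u\|^2+\|\dot{\bar\eta}\|^2+e^{-\nu t}\big). \tag{4.8}$$

For $t\ge2$, choose $s\in[t-2,t-1]$ with $g_1(s)\le\int_{t-2}^{t-1}g_1$, and integrate (4.8) over $[s,t]$. By (4.6) and (3.2), for almost every $t\ge2$,
$$\|\ddot x(t)\|^2\le C\Big(W(t-2)+\max_{[t-2,t]}m^2+e^{-\nu t}\Big). \tag{4.9}$$
So $\ddot x$ is essentially bounded. Consequently, $\|\xi(t)\|\le C(1+t)$ almost everywhere.

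**Lyapunov analysis of the position.** Fix $p\in S$, and set
$$X=\xi+B(p),\qquad Y=\eta-B(p),\qquad F=f(y)-f(p)+\langle B(p),y-p\rangle,\qquad \Phi=K_\beta F .$$
Since $-B(p)\in\partial f(p)$ and $\xi\in\partial f(y)$, we have
$$0\le F=\Phi+\beta\dot\Phi\le\langle X,y-p\rangle .$$
Furthermore, $g_2=\phi-f(y)+\langle\xi,y-\hat y\rangle=\Phi-F+\langle X,y-\hat y\rangle$. In other words,
$$\langle X,\dot{\hat y}\rangle=\dot\Phi+\frac{g_2}\beta. \tag{4.10}$$
This identity is what frees $\beta$ from $\theta$, because $g_2$ is already known to be integrable. It gives
$$\langle X,x-p+\theta\dot x\rangle=\langle X,y-p\rangle+(\theta-\beta)\langle X,\dot x\rangle\ge\Phi+\theta\dot\Phi-C\big(g_2+(1+t)e^{-t/\beta}\big).$$

Apply Lemma 4.1 with $w=x-p$, $P=X$, $R=Y$ and $\chi=0$. The bracket is nonnegative by (A2). Therefore $\mathcal E_p:=Q(x-p,\dot x)+\theta\Phi$ satisfies
$$\dot{\mathcal E}_p+\kappa\|\dot x\|^2+\lambda\|Y+\gamma\dot x\|^2+\Phi\le C\big(g_2+(1+t)e^{-t/\beta}\big).$$
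The right-hand side is integrable, and $\mathcal E_p\ge0$. Hence $\mathcal E_p$ has a finite limit, $x$ is bounded, $\xi$ is essentially bounded, and
$$\kappa\|\dot x\|^2,\ \lambda\|Y+\gamma\dot x\|^2,\ \Phi\in L^1(0,+\infty). \tag{4.11}$$

**Estimates when $\kappa>0$.** By (4.11), $\dot x\in L^2$. Thus $m$, $u$, $\dot u$ and $\dot{\bar\eta}$ belong to $L^2$. Then (4.8) gives $\ddot x\in L^2$, and (4.7) gives $W\in L^1$.

**Estimates when $\kappa=0$.** Now $\lambda>0$, so $n:=\ddot x+X=-(Y+\gamma\dot x)$ belongs to $L^2$. The function $H=\langle\bar X,\dot x\rangle+\frac\theta2\|\bar X\|^2$ is bounded, and
$$\dot H+\|\bar X\|^2=\langle\dot{\bar\xi},\dot x\rangle+\langle\bar X,n\rangle\le\frac{g_1+g_2}{\beta\theta}+Ce^{-t/\beta}+\frac12\|\bar X\|^2+\frac12\|n\|^2 .$$
Here we used (4.1), (4.5) and the essential boundedness of $\dot{\bar\xi}$. It follows that $\bar X\in L^2$.

Since $(1+\theta\frac d{dt})(\dot u+\bar X)=n$, we obtain $\dot u\in L^2$. Then (4.7) gives $\dot{\bar\eta}\in L^2$, and (4.8) gives $\ddot x\in L^2$. Next,
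$$\frac d{dt}\big(\|\dot x\|^2\langle x,\dot x\rangle\big)\ge\|\dot x\|^4-3\|x\|\|\dot x\|^2\|\ddot x\|\ge\frac12\|\dot x\|^4-\frac92\|x\|^2\|\ddot x\|^2 .$$
As $x$ and $\dot x$ are bounded, $\dot x\in L^4$. So $m\in L^4$ and $Q(u,\dot u)\in L^2$. The functions $g$ and $c$ are bounded and integrable, hence $W\in L^2$.

This proves (iii) in both cases. The assertions about derivatives follow from the Lipschitz properties of $B$ and $\nabla f$.

**Rates.** In both cases, $W\in L^{1/(2\sigma)}$. Use (4.6) with $s\in[t/2,t]$ to obtain
$$W(t)\le\Big(\frac2t\int_{t/2}^tW^{1/(2\sigma)}\Big)^{2\sigma}+Ce^{-\nu t/2}=o(t^{-2\sigma}).$$
Thus $\|\dot x(t)\|=o(t^{-\sigma})$. The same bound holds for $m$, because $m(t)\le Ce^{-t/(2\theta)}+2\max_{[t/2,t]}\|\dot x\|$. It then holds for $\ddot x$ by (4.9). Finally,
$$\|\xi+B(y)\|\le\|\ddot x\|+\big(\gamma+L_B|\beta-\beta_b|\big)\|\dot x\|. \tag{4.12}$$
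If $f$ is smooth, replacing $y$ by $x$ in the residual costs $O(\|\dot x\|)$. This proves (ii).

**Convergence of the trajectory.** Since $F\ge0$, the function $e^{t/\beta}\Phi(t)$ is nondecreasing. Therefore
$$\Phi(t)\le e^{1/\beta}\int_t^{t+1}\Phi\longrightarrow0 .$$
Together with $\dot x(t)\to0$, this shows that $\frac\gamma2\|x(t)-p\|^2$ has the same limit as $\mathcal E_p$.

Suppose that $x(t_n)\rightharpoonup x^*$ with $t_n\to+\infty$. As $x$ is Lipschitz continuous, we may move the $t_n$ slightly to avoid the exceptional null set. Then $y(t_n)\rightharpoonup x^*$, and $\xi(t_n)+B(y(t_n))\to0$ by (4.12). The operator $\partial f+B$ is maximally monotone [11, Lemme 2.4], so its graph is sequentially closed in the weak-strong topology. Hence $x^*\in S$, and Opial's lemma proves (i).

For (iv), monotonicity of $\partial f$ and (A2) give
$$\lambda\|B(y)-B(p)\|^2\le\langle\xi+B(y),y-p\rangle\longrightarrow0 .$$
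The stated limits follow from (4.12) and $y-x\to0$. If $\lambda>0$ and $\kappa>0$, then $Y\in L^2$ by (4.11), and $X=-\ddot x-\gamma\dot x-Y\in L^2$. ∎

### 4.3 Sharpness of the condition and of the rates

**Theorem 4.2.** *Fix parameters satisfying (A3), fix $\lambda\ge0$, and take $f=0$.*

(i) *If (C) fails, there is a linear operator $B$ on $\mathbb R^2$ satisfying (A2), with $S=\{0\}$, for which (iDINAM) has a nonconvergent solution. This solution grows exponentially if $\kappa<0$.*

(ii) *Suppose that (C) holds, and let $\varrho(t)>0$ tend to $0$. There are a linear operator $B$ on $\ell^2$ satisfying (A2), with $S=\{0\}$, and a solution such that*
$$\limsup_{t\to+\infty}\frac{t^\sigma\|\dot x(t)\|}{\varrho(t)}=\limsup_{t\to+\infty}\frac{t^\sigma\|B(y(t))\|}{\varrho(t)}=+\infty .$$

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. For $s=-\epsilon+i\omega$ with $\omega>0$, let $B$ be multiplication by
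$$\mu(s)=-\frac{s(s+\gamma)}{1+\beta_bs}\ne0 .$$
Then $x(t)=e^{st}$ is a solution. Assumption (A2) holds exactly when $J:=\operatorname{Re}(1/\mu(s))\ge\lambda$. Partial fractions give
$$J=\frac{\epsilon}{\gamma(\epsilon^2+\omega^2)}+\frac{(\lambda\gamma^2-\kappa)(\gamma-\epsilon)}{\gamma\big((\gamma-\epsilon)^2+\omega^2\big)} .$$
If $\epsilon=a\omega^2$, then $J\to\lambda+(a\gamma-\kappa)/\gamma^2$ as $\omega\to0$.

(i) If $\kappa<0$, take $a=\kappa/(2\gamma)<0$ and $\omega$ small. Then $J>\lambda$ and $\operatorname{Re}s>0$. The only other way for (C) to fail is $\kappa=\lambda=0$. In that case, $\epsilon=0$ gives $J=0$ and a nonconstant periodic solution.

(ii) If $\kappa>0$, take $\epsilon=a\omega^2$ with $a=2\kappa/\gamma$. If $\kappa=0$, take $\epsilon=a\omega^4$ with $a=2\lambda/\gamma$; then $J=\lambda+\lambda\omega^2/\gamma^2+O(\omega^4)$. In both cases, $\epsilon=a\omega^{1/\sigma}$ and $J\ge\lambda$ for all small $\omega$.

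Choose large times $t_n\to+\infty$ with $\varrho(t_n)\le4^{-n}$. Put $\omega_n=t_n^{-\sigma}$ and $s_n=-a/t_n+i\omega_n$. On $\ell^2(\mathbb N;\mathbb C)$, viewed as a real space, the bounded operator $B=\operatorname{diag}(\mu(s_n))$ is injective and satisfies (A2). The function $x(t)=(2^{-n}e^{s_nt})_n$ is a solution, and its $n$th coordinate gives
$$\|\dot x(t_n)\|\ge e^{-a}2^{-n}\omega_n,\qquad \|B(y(t_n))\|\ge e^{-a}2^{-n}|\mu(s_n)|\,|1+\beta s_n| .$$
Since $|\mu(s_n)|\sim\gamma\omega_n$ and $s_n\to0$, both upper limits are infinite. ∎

**Remark 4.1.** The potential structure is essential. Suppose that $\lambda>0$ and $(\beta_b-\beta)^2>4\lambda(\gamma\beta-1)$. There is then a real $\tau$ such that
$$q:=\lambda\tau^2+(\beta-\beta_b)\tau+\gamma\beta-1<0 .$$
Let $s=i\omega$, and let $B$ and $A$ be the multiplications on $\mathbb C$ by
$$\mu=\frac{\tau s}{1+\lambda\tau s},\qquad \alpha=-\frac{s(s+\gamma)+\mu(1+\beta_bs)}{1+\beta s} .$$
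The operator $B$ is $\lambda$-cocoercive. Also $\operatorname{Re}\alpha=-q\omega^2+O(\omega^3)$, so $A$ is monotone for small $\omega$. Yet the periodic function $e^{i\omega t}$ solves (iDINAM) with $A$ in place of $\partial f$.

### 4.4 Comparison of the dynamics with explicit and implicit Newton-type damping

For smooth $f$, the explicit dynamic of [2] is
$$\ddot x+\gamma\dot x+\nabla f(x)+B(x)+\beta_f\frac d{dt}\nabla f(x)+\beta_b\frac d{dt}B(x)=0. \tag{DINAM}$$
The sufficient condition of [2], recalled in [3, (6.1)], requires in particular $\lambda\gamma^2>1+\gamma\beta_b$. It is contrasted with (1.1) in [3, Section 4.3]. The two dynamics in fact have the same convergence region.

**Theorem 4.3.** *Assume (A1)–(A3), with $f$ smooth and $S\neq\emptyset$. Under (C), every global solution of (DINAM) converges weakly to a point of $S$. If (C) fails, this is false for some linear $B$ on $\mathbb R^2$ satisfying (A2), with $f=0$.*

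*Proof.* When $f=0$ and $B$ is linear, the two dynamics coincide. So Theorem 4.2(i) proves the second assertion.

Assume (C) and take $p\in S$. In this proof, set
$$X=\nabla f(x)-\nabla f(p),\qquad Y=B(x)-B(p),$$
and consider the nonnegative functions
$$F=f(x)-f(p)-\langle\nabla f(p),x-p\rangle,\qquad G=\langle X,x-p\rangle-F,\qquad c=\langle Y,x-p\rangle-\lambda\|Y\|^2 .$$
Then $\dot F=\langle X,\dot x\rangle$ and $\dot G=\langle\dot X,x-p\rangle$. Difference quotients show that $\langle\dot X,\dot x\rangle\ge0$ and $\langle\dot Y,\dot x\rangle\ge\lambda\|\dot Y\|^2$. With $P=X+\beta\dot X$ and $R=Y+\beta_b\dot Y$, it follows that
$$\langle P,x-p+\theta\dot x\rangle\ge F+G+\theta\dot F+\beta\dot G,\qquad \langle R,x-p+\beta_b\dot x\rangle-\lambda\|R\|^2\ge c+\beta_b\dot c .$$
By Lemma 4.1, $E=Q(x-p,\dot x)+\theta F+\beta G+\beta_bc$ satisfies
$$\dot E+\kappa\|\dot x\|^2+\lambda\|\ddot x+X+\beta\dot X\|^2+F+G+c\le0 .$$

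Thus $E$ converges, and $x,\dot x$ are bounded. Consequently $X,Y,\dot x,F,G,c$ are Lipschitz continuous in time. Being also integrable, $F$, $G$ and $c$ tend to $0$. For a sufficiently large constant $L$, the descent lemma applied at $x$ and $x-X/L$ gives $\|X\|^2\le2LF$. Hence $X\to0$.

If $\kappa>0$, then $\dot x$ is Lipschitz continuous and square integrable, so $\dot x\to0$. If $\kappa=0$, then $\ddot x+X+\beta\dot X\in L^2$. It follows that
$$\max_{0\le r\le T}\|\dot x(t+r)-\dot x(t)\|\longrightarrow0\quad\text{for every }T>0 .$$
Therefore $T\limsup\|\dot x(t)\|\le2\sup\|x\|$ for every $T$, and again $\dot x\to0$.

Integrating (DINAM) over $[t,t+1]$ now gives $\int_t^{t+1}(X+Y)\to0$. The oscillation of $X+Y$ on this interval tends to $0$, so $\nabla f(x(t))+B(x(t))\to0$. Since $E-\frac\gamma2\|x-p\|^2\to0$, Opial's lemma applies as before. ∎

## 5 An inertial proximal-gradient algorithm associated with (iDINAM)

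Suppose that $\nabla f$ is $L$-Lipschitz continuous. Given $h>0$ and $x_0,x_1\in\mathcal H$, the algorithm (iDINAAM-split) of [3] is defined for $k\ge1$ by
$$\begin{aligned}\frac{x_{k+1}-2x_k+x_{k-1}}{h^2}+\gamma\frac{x_{k+1}-x_k}h&+\nabla f\Big(x_k+\frac{\beta_f}h(x_k-x_{k-1})\Big)\\&+B\Big(x_{k+1}+\frac{\beta_b}h(x_{k+1}-x_k)\Big)=0.\end{aligned} \tag{5.1}$$
Each step uses one gradient of $f$ and one resolvent of $B$.

**Theorem 5.1.** *Assume (A1)–(A3), $S\neq\emptyset$ and (C), with $\nabla f$ $L$-Lipschitz continuous. Set $\theta_-=\theta_0-2\sqrt{\lambda\kappa}$, and suppose that*
$$0<h<\frac2{L\max\{\beta_f,\theta_-\}} .$$
*Every sequence generated by (5.1) has the following properties, where $p\in S$.*

(i) *$(x_k)$ converges weakly to a point of $S$.*

(ii) *$\|x_k-x_{k-1}\|+\|\nabla f(x_k)+B(x_k)\|=o(k^{-1/2})$.*

(iii) *The sequences $x_k-x_{k-1}$, $\nabla f(x_k)-\nabla f(p)$ and $B(x_k)-B(p)$ are square summable.*

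*If instead $\kappa<0$, there is a planar example with $f=0$ and $B$ linear in which (5.1) has an unbounded solution for every sufficiently small $h$.*

Under (1.1) we have $\theta_-<\beta_f$, and the bound becomes $h<2/(L\beta_f)$. So [3, Theorem 5.1] is a special case. We do not claim that the step-size bound is optimal.

*Proof.* We have $\gamma\theta_--1=(\sqrt\kappa-\gamma\sqrt\lambda)^2$. If this number is positive, take $\theta=\theta_-$. Otherwise $\lambda\kappa>0$ by (C), and we take $\theta$ slightly larger than $\theta_-$. By (2.1), we obtain
$$d:=\gamma\theta-1>0,\qquad(\theta-\beta_b)^2\le4\lambda d,\qquad hL\max\{\beta,\theta\}<2. \tag{5.2}$$
The form $Q$ and the bars now refer to this value of $\theta$.

**The discrete energy.** Put $x_k=x_0$ for $k\le0$. For a sequence $a$, write $a^-_k=a_{k-1}$ and $\delta a=(a-a^-)/h$. Then
$$\delta\langle a,a'\rangle=\langle\delta a,a'\rangle+\langle a,\delta a'\rangle-h\langle\delta a,\delta a'\rangle. \tag{5.3}$$
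On sequences that are constant for $k\le0$, the operator $1+\tau\delta$ has the inverse
$$(K_\tau a)_k=\frac h{h+\tau}\sum_{j\ge0}\Big(\frac\tau{h+\tau}\Big)^ja_{k-j} .$$
These averaging operators commute with each other and with $\delta$, and they preserve square summability. Set
$$v=\delta x,\qquad y=x^-+\beta v^-,\qquad z=x+\beta_bv,\qquad \xi=\nabla f(y),\qquad \eta=B(z).$$
By (5.1), the sequence $\chi_0:=\delta v+\gamma v+\xi+\eta$ vanishes for $k\ge2$.

We need an analogue of Lemma 4.1. Suppose that $\delta^2w+\gamma\delta w+P+R=\chi$, and put $T=w+\theta\delta w$. Since $\theta(\delta^2w+\gamma\delta w)=\delta T+d\,\delta w$, formula (5.3) gives
$$\langle\delta^2w+\gamma\delta w,T\rangle=\delta Q(w,\delta w)+\frac h{2\theta}\|\delta T\|^2+\Big(d+\frac{hd}{2\theta}\Big)\|\delta w\|^2 .$$
By Young's inequality and (5.2),
$$\langle P,T\rangle\ge\langle P,T^-\rangle-\frac h{2\theta}\|\delta T\|^2-\frac{h\theta}2\|P\|^2,\qquad d\|\delta w\|^2+(\theta-\beta_b)\langle R,\delta w\rangle+\lambda\|R\|^2\ge0 .$$
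Combining these relations, we obtain
$$\delta Q(w,\delta w)+\frac{hd}{2\theta}\|\delta w\|^2+\Big[\langle P,T^-\rangle-\frac{h\theta}2\|P\|^2\Big]+\Big[\langle R,w+\beta_b\delta w\rangle-\lambda\|R\|^2\Big]\le\langle\chi,T\rangle. \tag{5.4}$$

**The averaged velocity.** Since $\nabla f$ is $L$-Lipschitz continuous, $f^*-\frac1{2L}\|\cdot\|^2$ is convex [8, Theorem 18.15]. Let $\tilde f$ be its conjugate. Then $\nabla f(a)\in\partial\tilde f(a-\nabla f(a)/L)$ for every $a\in\mathcal H$. In particular, $\xi\in\partial\tilde f(\tilde y)$, where $\tilde y=y-\xi/L$.

Define $\hat y,g,g_1,g_2$ as in Section 4.1, with $\tilde f,\tilde y$ in place of $f,y$. Define $c$ as in Lemma 4.3. The functions $g,g_1,g_2,c$ are again nonnegative. With $\hat\xi=K_\beta\xi$, we have
$$\delta\hat y=v^--\frac1L\delta\hat\xi .$$
Let $I=\langle\delta\bar\xi,\delta\hat y\rangle$. As before, $\beta\theta I=g_1+g_2-g$, while (5.3) gives
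$$\delta g=\frac{g_1-g}\beta+\frac{g_2-g}\theta+hI .$$
So (4.3) holds with $(\beta\theta+\tau_0h)I$ on the left and $\delta g$ in place of $\dot g$. The computation of Lemma 4.3 changes in the same way. Thus, for some $\alpha_1,\alpha_2>0$,
$$I\ge\alpha_1\delta g+\alpha_2(g+g_1+g_2),\qquad \langle\delta\bar\eta,\delta\bar z\rangle-\lambda\|\delta\bar\eta\|^2=\frac{\theta\,\delta c+c}{\theta(\theta+h)}. \tag{5.5}$$

Let $b=\delta K_\beta K_\theta\xi$, so that $\delta\bar\xi=b+\beta\delta b$ and $\delta\hat\xi=b+\theta\delta b$. Put $\rho=\min\{1,\theta/\beta\}$. The sequence $\delta\hat\xi-\rho\,\delta\bar\xi$ equals $(\theta-\beta)\delta b$ if $\theta\ge\beta$, and $(1-\theta/\beta)b$ otherwise. In both cases,
$$\langle\delta\bar\xi,\delta\hat\xi\rangle-\rho\|\delta\bar\xi\|^2\ge|\theta-\beta|\langle b,\delta b\rangle\ge\frac{|\theta-\beta|}2\,\delta\|b\|^2. \tag{5.6}$$

Apply (5.4) with $w=u:=K_\theta v$, $P=\delta\bar\xi$, $R=\delta\bar\eta$ and $\chi=\delta K_\theta\chi_0$. Here $T=v$ and $u+\beta_b\delta u=\delta\bar z$, and
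$$\langle P,T^-\rangle=I+\frac1L\langle\delta\bar\xi,\delta\hat\xi\rangle .$$
By (5.2), $\rho/L>h\theta/2$. Define
$$W=Q(u,\delta u)+\alpha_1g+\frac c{\theta+h}+\frac{|\theta-\beta|}{2L}\|b\|^2 .$$
From (5.5) and (5.6), for some $\epsilon>0$ and with $r=\theta/(\theta+h)<1$,
$$\delta W+\epsilon\big(g+g_1+g_2+c+\|\delta\bar\xi\|^2\big)\le\langle\delta K_\theta\chi_0,v\rangle\le Cr^k\sqrt{W_k}\qquad(k\ge1).$$

Summing and taking maxima shows that $W$ is bounded. It follows that
$$W_k\le W_j+Cr^j\qquad(0\le j\le k), \tag{5.7}$$
and that $g$, $g_2$, $c$ and $\|\delta\bar\xi\|^2$ are summable. Hence $b=K_\beta\delta\bar\xi$ and $\delta\hat\xi=b+\theta\delta b$ are square summable.

**Estimates.** Take $p\in S$. Set $\tilde p=p-\nabla f(p)/L$, and
$$X=\xi-\nabla f(p),\qquad Y=\eta-B(p),$$
$$F=\tilde f(\tilde y)-\tilde f(\tilde p)-\langle\nabla f(p),\tilde y-\tilde p\rangle\ge0,\qquad \Phi=K_\beta F .$$
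Convexity of $\tilde f$ and the computation leading to (4.10) give
$$\langle X,y-p\rangle\ge\Phi+\beta\delta\Phi+\frac1L\|X\|^2,\qquad \langle X,v^-\rangle=\delta\Phi+\frac{g_2}\beta+\frac1L\langle X,\delta\hat\xi\rangle .$$
For $k\ge2$, apply (5.4) with $w=x-p$, $P=X$, $R=Y$ and $\chi=0$. Here $T^-=y-p+(\theta-\beta)v^-$. Since $1/L>h\theta/2$, Young's inequality gives, for some $\epsilon>0$,
$$\delta\big(Q(x-p,v)+\theta\Phi\big)+\epsilon\big(\|v\|^2+\|X\|^2+\Phi\big)\le C\big(g_2+\|\delta\hat\xi\|^2\big).$$

The right-hand side is summable. Therefore $Q(x-p,v)+\theta\Phi$ converges, $\Phi$ is summable, and $v$ and $X$ are square summable. So is $Y$, which equals $-\delta v-\gamma v-X$ for $k\ge2$. Lipschitz continuity gives (iii).

All the terms of $W$ are now summable. By (5.7), $W_k=o(1/k)$, so $\|v_k\|=o(k^{-1/2})$. Moreover, (5.1) implies
$$\|\nabla f(x_k)+B(x_k)\|\le C\big(\|v_k\|+\|v_{k-1}\|\big)\qquad(k\ge2).$$
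This proves (ii).

**Convergence of $(x_k)$.** Since $v_k\to0$ and $\Phi_k\to0$, the limit of $\|x_k-p\|$ exists. By (ii) and maximal monotonicity, all weak cluster points belong to $S$. Opial's lemma gives (i).

Finally, suppose that $\kappa<0$. Take $s$ and $B$ from the proof of Theorem 4.2(i), so that $\operatorname{Re}s>0$. The sequence $x_k=(1-hs)^{-k}$ satisfies $\delta x=sx$, and therefore solves (5.1). It is unbounded whenever $h<2\operatorname{Re}s/|s|^2$. ∎
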